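# Efficient recursive quantile estimation without an auxiliary variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed Robbins–Monro quantile algorithm of Amiri and Thiam (2014) attains the variance of the sample quantile by carrying a density estimate next to the quantile estimate. We show that this second variable can be removed. For i.i.d. data with a bounded density that is positive and Lipschitz at the quantile, a deterministic gain and a summable memoryless correction give an efficient recursion whose updates eventually preserve order. We also prove matching lower bounds for order-preserving recursions of this form with gain $O(1/n)$. If the density at the quantile ranges over $[\alpha,\beta]$, with $0<\alpha<\beta$, a correction of size $O(n^{-1-\theta})$, $\theta>0$, can give efficiency if and only if $\theta<1/2$ and $\theta\le\alpha/\beta$.

## 1. Introduction

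Recursive quantile estimators are used when data arrive in a stream and cannot be stored. The simplest one, due to Robbins and Monro (1951), keeps a single number and moves it with gain $1/(An)$. Let $f(q)$ be the density at the quantile $q$ of order $p$. For $A<2f(q)$, the limiting variance is $p(1-p)/[A(2f(q)-A)]$ (Sacks, 1958; Fabian, 1968). It equals the variance of the sample quantile only for $A=f(q)$, and the rate $\sqrt n$ is lost for $A>2f(q)$.

Since $f(q)$ is unknown, both standard remedies enlarge the state of the algorithm. The first estimates the slope, as in Venter (1967), Tierney (1983) and Holst (1987). Amiri and Thiam (2014) combined it with kernel smoothing. The second averages the iterates (Polyak and Juditsky, 1992). Chen et al. (2025) studied a smoothed and averaged version, in which smoothing keeps the estimates ordered across quantile levels.

Much less is known when the estimate is the whole state. Efficient recursions exist in parametric models, where the optimal gain is a known function of the parameter (Nevel'son and Has'minskii, 1973). Ma et al. (2014) proposed quantile algorithms with one unit of memory, without efficiency. In least squares regression, Ge et al. (2019) showed that no step-size schedule keeps the last stochastic gradient iterate efficient: in the worst case it loses nearly a condition number infinitely often.

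This suggests that a second variable is necessary. One could hide that variable in remote digits of the estimate, at the price of very irregular updates. We therefore require the updates to preserve order, so that a larger current estimate gives a larger new estimate. The smoothed step of Amiri and Thiam has this property when its gain is deterministic and small relative to the bandwidth. The unsmoothed step does not.

We study the smoothed step with a deterministic gain of order at most $1/n$, plus a small correction that depends only on $n$, the current estimate and the new observation. Under the assumptions of Section 3, we obtain three results which, to our knowledge, are new.

(i) A single order-preserving recursion of this form is efficient for every value of $f(q)$.

(ii) With the gain $1/(An)$, an order-preserving recursion with a correction of size $o(1/n)$ can be efficient exactly when $f(q)\le A$. Thus a gain that is too small can be repaired completely, and a gain that is too large cannot.

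(iii) When $f(q)$ ranges over $[\alpha,\beta]$, we find the exact polynomial order of the correction required. It changes form at $\beta=2\alpha$.

The construction borrows two ideas. Making a flow depend in a prescribed way on an unknown parameter is the subject of ensemble control (Li and Khaneja, 2006; Agrachev et al., 2016). That time-periodic forcing in a periodic medium can amplify diffusion is known from the theory of Brownian motors (Reimann, 2002).

Section 2 describes the algorithms, Section 3 states the results and Section 4 proves them. Two technical lemmas are proved in the Appendix.

## 2. Presentation of the algorithm

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and density $f$. Fix $p\in(0,1)$ and let $F(q)=p$. For a kernel $K$, put $H(z)=\int_{-\infty}^zK$ and $K_h=h^{-1}K(\cdot/h)$. The algorithm of Amiri and Thiam (2014) is

$$x_n=x_{n-1}+\frac1{na_n}\Big[p-H\Big(\frac{x_{n-1}-X_n}{b_n}\Big)\Big],\tag{1}$$

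where $a_n$ is a truncation of the second state variable $f_n=(1-n^{-1})f_{n-1}+n^{-1}K_{h_n}(x_{n-1}-X_n)$.

We consider instead the recursions $x_n=\Phi_n(x_{n-1},X_n)$, where

$$\Phi_n(x,y)=x+\gamma_n\Big[p-H\Big(\frac{x-y}{b_n}\Big)\Big]+\rho_n(x,y).\tag{2}$$

Throughout, $x_0$ is a constant, the gains $\gamma_n\ge0$ are deterministic with $\gamma_n=O(1/n)$, and the *correction* $\rho_n$ is a deterministic bounded measurable function. The recursion is *order-preserving* if, for all large $n$, the map $\Phi_n(\cdot,y)$ is nondecreasing for every $y$.

Our corrections are organized in rounds. A round that starts at time $n$ has length $m=\lceil n^{1/2+\theta}\rceil$ and spatial period $\Delta=\delta n^{-1/2}$. With $t_k=(k-n)/m$, we set

$$\rho_k(x,y)=\frac\Delta m\Big[u\Big(t_{k-1},\frac x\Delta\Big)+v\Big(t_{k-1},\frac x\Delta\Big)K_h(x-y)\Big],\qquad n<k\le n+m.\tag{3}$$

The functions $u$ and $v$ are smooth, and 1-periodic in their second argument. They are constructed in Lemma 6.

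The mechanism is as follows. The kernel term in (3) averages to about $f(q)$, so the correction follows the flow of $u+f(q)v$. For the gain $1/(An)$, this flow contracts most of each period by the factor $f(q)/A$, waits, and then undoes the contraction. The Robbins–Monro steps taken during the wait are thereby multiplied by $A/f(q)$, which makes their gain optimal.

## 3. Assumptions and main results

We use the following assumptions.

**(A1)** $K$ is a Lipschitz probability density with mean zero and finite variance.

**(A2)** $f(q)>0$, and there is $L<\infty$ such that $f(x)\le L$ and $|f(x)-f(q)|\le L|x-q|$ for all $x$.

**(A3)** $nb_n\to\infty$ and $nb_n^4\to0$.

Assumption (A2) holds for any bounded density that is positive and differentiable at $q$. An example for (A3) is $b_n=n^{-1/3}$.

Put $\xi_i=p-\mathbb 1_{\{X_i\le q\}}$. We call a recursion *efficient at $F$* if

$$x_n-q=\frac1{nf(q)}\sum_{i=1}^n\xi_i+o_{\mathbb P}(n^{-1/2}).$$

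By Ghosh (1971), this says that $x_n$ differs from the sample quantile by $o_{\mathbb P}(n^{-1/2})$. It implies

$$\sqrt n(x_n-q)\xrightarrow{\mathcal D}\mathcal N\big(0,\,p(1-p)/f^2(q)\big),$$

which is the limit that Amiri and Thiam obtain for (1).

The corrections that we construct satisfy, for some $\theta\ge0$ and all $n,x,x',y$,

$$\|\rho_n\|_\infty\le\frac{n^{-1-\theta}}{\ln^2(n+1)},\qquad|\rho_n(x,y)-\rho_n(x',y)|\le\frac{|x-x'|}{\sqrt n}.\tag{4}$$

Such a correction is summable. By (A3), the Lipschitz constant of $x\mapsto\Phi_n(x,y)-x$ then tends to zero uniformly in $y$. In particular, the recursion is order-preserving.

**Theorem 1.** *Assume (A1) and (A3).*

(a) *Let $A>0$ and $\gamma_n=1/(An)$. There is a correction satisfying (4) with $\theta=0$ such that, for every $F$ satisfying (A2) with $f(q)\le A$, the recursion (2) converges to $q$ almost surely and is efficient.*

(b) *There are gains with $n\gamma_n\downarrow0$ and a correction satisfying (4) with $\theta=0$ for which the same conclusions hold for every $F$ satisfying (A2).*

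Part (a) includes the range $A>2f(q)$, in which the classical recursion loses the rate $\sqrt n$. The next theorem shows that the restriction $f(q)\le A$ is necessary, even for a correction designed for one known $F$.

**Theorem 2.** *Assume (A1)–(A3). If (2) is order-preserving and efficient at $F$, and $\|\rho_n\|_\infty=o(1/n)$, then*

$$\limsup_{n\to\infty}\frac1{\ln n}\sum_{k=1}^n\gamma_k\le\frac1{f(q)}.$$

Our last result determines how small the correction can be.

**Theorem 3.** *Assume (A1) and (A3), and let $0<\alpha<\beta<\infty$ and $\theta>0$. The following statements are equivalent.*

(a) *Some order-preserving recursion (2) with $\|\rho_n\|_\infty=O(n^{-1-\theta})$ is efficient at every $F$ satisfying (A2) with $\alpha\le f(q)\le\beta$.*

(b) *$\theta<1/2$ and $\theta\le\alpha/\beta$.*

For $\beta\le2\alpha$, every order $n^{-3/2+\varepsilon}$ suffices and $n^{-3/2}$ does not. For $\beta>2\alpha$, the best polynomial order is $n^{-1-\alpha/\beta}$, and it is attained.

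These results are asymptotic. The construction changes its parameters after long stages whose lengths we do not optimize, and we make no claim about its performance in finite samples.

## 4. Proofs

Write $e_n=x_n-q$, $f_*=f(q)$ and $\sigma^2=p(1-p)$. Let $\mathbb E_n$ be the conditional expectation given $X_1,\dots,X_n$. The constant $C$ may change between occurrences. Let $\mathcal F(\alpha,\beta,L)$ be the set of $F$ that satisfy (A2) with constant $L$ and have $\alpha\le f_*\le\beta$ and $|q|\le L$. Set

$$\zeta_k=p-H\Big(\frac{x_{k-1}-X_k}{b_k}\Big),\qquad F_k(x)=\int F(x-b_kz)K(z)\,dz.$$

Since $H((x-y)/b)=\int\mathbb 1_{\{y\le x-bz\}}K(z)\,dz$, we have $\mathbb E_{k-1}\zeta_k=p-F_k(x_{k-1})$. Assumptions (A1) and (A2) then give

$$\mathbb E_{k-1}\zeta_k=-f_*e_{k-1}+O(e_{k-1}^2+b_k^2),\qquad\mathbb E_{k-1}(\zeta_k-\xi_k)^2=O(|e_{k-1}|+b_k),\tag{5}$$

with constants depending only on $K$ and $L$. As $F_k$ is $L$-Lipschitz, we also have $|\mathbb E_{k-1}\zeta_k|\le L|e_{k-1}|+Cb_k^2$.

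### 4.1. Proof of Theorem 1

We first analyze one round. Fix $0<\alpha\le\beta$, a constant $L$, exponents $0<\theta<\theta'<1/2$, a number $0<\delta\le1/10$, and $c$ with $|c\beta-1|\le\delta$. Take $u,v$ from Lemma 6, applied with this $\delta$ to the interval $[\alpha/2,(1+\delta)\beta]$. Choose $h>0$ with $Lh\int|z|K(z)\,dz\le\delta\alpha/2$. The round uses the gains $c/k$ and the correction (3), and ends at $n'=n+m$.

**Lemma 4.** *There is $n_*$ such that the following holds for all $n\ge n_*$, all $F\in\mathcal F(\alpha,\beta,L)$ and all values of $x_n$ with $|e_n|\le n^{-\theta'}$. We have*

$$e_{n'}=\frac n{n'}e_n+\frac1{n'f_*}\sum_{k=n+1}^{n'}\xi_k+U+B,$$

*where $\mathbb E_nU=0$ and, in the $L^2$ norm conditional on $X_1,\dots,X_n$,*

$$\|U\|\le\frac{3\delta\sqrt m}{nf_*},\qquad\|B\|\le(6+c^2)\,\delta\,\frac mn\big(|e_n|+n^{-1/2}\big),\qquad\max_{n\le k\le n'}\|x_k-x_n\|\le\frac{3\delta}{\sqrt n}.$$

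*Proof.* All the estimates below are uniform in $F$, $x_n$ and $n<k\le n'$. Each step is $O(1/n)$, so $\max_k|e_k|$ is bounded by a deterministic $o(1)$.

Let $\lambda=\mathbb EK_h(q-X_1)$, so that $|\lambda-f_*|\le\delta\alpha/2$. Let $T_t$ and $G$ be as in Lemma 6 for this $\lambda$, and put $J=G\,\partial_wG$. The number $c\beta(1+\delta)f_*/\lambda$ is within $3\delta$ of 1. Lemma 6 therefore gives

$$\int_0^1\big(cf_*G(t,w)-1\big)^2dt\le25\delta^2,\qquad\Big|\int_0^1J(t,w)\,dt\Big|\le\delta^2\qquad\text{for all }w.\tag{6}$$

*Step 1: change of variable.* Let $\Psi(t,\cdot)=T_t^{-1}$ and $y_k=\Delta\Psi(t_k,x_k/\Delta)$. Then $y_n=x_n$, $y_{n'}=x_{n'}$ and $|y_k-x_k|\le2\Delta$. The derivatives of $\Psi$ are bounded, and

$$\Psi_t+(u+\lambda v)\Psi_z=0,\qquad\Psi_z(t,T_tw)=G(t,w),\qquad\Psi_{zz}(t,T_tw)=J(t,w).$$

Let $G_k,J_k$ be the values of $G,J$ at $(t_{k-1},y_{k-1}/\Delta)$, and let $v_k=v(t_{k-1},x_{k-1}/\Delta)$. In one step, $t$ changes by $1/m$ and $x/\Delta$ changes by $O(n^{-1/2})$. Taylor's formula yields

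$$y_k-y_{k-1}=\frac ckG_k\zeta_k+\frac{c^2\zeta_k^2}{2k^2\Delta}J_k+\frac\Delta mG_kv_k\big[K_h(x_{k-1}-X_k)-\lambda\big]+O(n^{-3/2-\theta}).$$

The last bracket is bounded and has conditional mean $O(|e_{k-1}|)$, while $\Delta/m=O(n^{-1-\theta})$. By (5), we can write

$$y_k-y_{k-1}=d_k+\frac cnG_k\xi_k+\varepsilon_k,$$

where $\mathbb E_{k-1}\varepsilon_k=0$, $\mathbb E_{k-1}\varepsilon_k^2=o(n^{-2})$ and

$$d_k=-\frac{cf_*}nG_ke_{k-1}+\frac{c^2\sigma^2}{2n^2\Delta}J_k+o\Big(\frac{|e_{k-1}|+n^{-1/2}}n\Big).\tag{7}$$

*Step 2: freezing the coefficients.* Put $s=|e_n|+n^{-1/2}$. By (7), $|d_k|\le C(s+|y_{k-1}-y_n|)/n$. Summing the increments and using $m/n\to0$, we obtain

$$\max_k\|y_k-y_n\|\le C\,\frac{ms+\sqrt m}n=o(n^{-1/2}),$$

where the last equality uses $\theta'>\theta$. Together with $|y_k-x_k|\le2\Delta$, this proves the third bound of the lemma.

It also shows that $G_k$ and $J_k$ are within $o(1)$ in $L^2$ of $\bar G_k=G(t_{k-1},x_n/\Delta)$ and $\bar J_k=J(t_{k-1},x_n/\Delta)$. Consequently,

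$$\big\|G_ke_{k-1}-\bar G_k(e_n+x_{k-1}-y_{k-1})\big\|=o(s).$$

*Step 3: summation.* Take

$$B=\sum_kd_k+\frac m{n'}e_n,\qquad U=\sum_k\Big[\Big(\frac{cG_k}n-\frac1{n'f_*}\Big)\xi_k+\varepsilon_k\Big].$$

The averages over $k$ of $(cf_*\bar G_k-1)^2$ and of $\bar J_k$ are Riemann sums for the integrals in (6). Hence

$$\|B\|\le\frac mn\Big[5\delta|e_n|+2\Delta(1+5\delta)+\frac{c^2\sigma^2\delta^2}{2n\Delta}+o(s)\Big].$$

By orthogonality of martingale differences, $\|U\|\le(5\delta+o(1))\sigma\sqrt m/(nf_*)$. The lemma follows, since $\Delta=\delta n^{-1/2}$ and $\sigma\le1/2$. ∎

We now let the parameters change from stage to stage. Lemma 4 applies only near $q$. Lowering $\theta$ at each stage widens this neighborhood, so that a crude estimate from one stage is enough to start the next.

**Proposition 5.** *Assume (A1) and (A3). Let $0<\alpha_j\le\beta_j$, and let $(c_j)$ be bounded with $|c_j\beta_j-1|\le\delta_j$, where $0<\delta_j\le1/10$ and $\delta_j\to0$. Let $\theta_j\in(0,1/2)$ decrease strictly to $\theta$, with $\theta_j\le c_j\alpha_j$.*

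*There are times $n_1<n_2<\cdots$ and a correction satisfying (4) with the following property. Take $\gamma_n=c_j/n$ for $n_j<n\le n_{j+1}$, and $\gamma_n=c_1/n$ for $n\le n_1$. Then (2) converges to $q$ almost surely and is efficient at every $F$ satisfying (A2) for which $\alpha_j\le f_*\le\beta_j$ for all large $j$.*

*Proof.* Put $\theta_0=1/2$, choose $\theta_j'\in(\theta_j,\theta_{j-1})$, and let $\mathcal F_j=\mathcal F(\alpha_j,\beta_j,j)$. Up to time $n_1$ the correction is zero. Stage $j$ runs from $n_j$ to $n_{j+1}$ and consists of consecutive rounds with parameters $\alpha_j,\beta_j,\theta_j,\theta'_j,\delta_j,c_j$ and $L=j$.

In these rounds, $\rho_k$ has size $O(k^{-1-\theta_j})$ and Lipschitz constant $O(k^{-1/2-\theta_j})$. We take $n_j$ so large that (4) and Lemma 4 hold throughout stage $j$. For $j\ge2$, we also require $n_j$ to be the end of a round of stage $j-1$, and

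$$\mathbb P(\Omega_j)\ge1-1/j\ \text{ for all }F\in\mathcal F_{j-1},\qquad\text{where }\Omega_j=\big\{|e_{n_j}|\le n_j^{-\theta_j'}/j\big\}.\tag{8}$$

This is possible by Lemma 7(b), applied with an exponent in $(\theta'_j,\theta_{j-1})$ to the recursion in which stage $j-1$ continues forever. The algorithm is now defined, and it does not depend on $F$.

Fix $F$ as in the statement. It belongs to $\mathcal F_j$ for all large $j$. Put

$$Z_n=\frac1{nf_*}\sum_{i\le n}\xi_i,\qquad R_n=e_n-Z_n.$$

For large $j$, let $\tau_j$ be the first starting time $n\ge n_j$ of a round at which $|e_n|>n^{-\theta'_j}$. Since $(\theta'_i)$ decreases, Lemma 4 applies to each round that starts at a time $n\in[n_j,\tau_j)$. It gives $R_{n'}=(n/n')R_n+U+B$. If the round belongs to stage $i$, then

$$\mathbb E_nR_{n'}^2\le\Big(\frac n{n'}\Big)^2R_n^2+C\delta_i\frac mn\Big(R_n^2+Z_n^2+\frac1n\Big),$$

where $C$ depends only on $F$ and $\sup_ic_i$. We have $(n/n')^{1/2}\le1-m/(4n)$. Hence, for large $j$ and every $a\in(0,3/2]$,

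$$\mathbb E_n\big[(n')^aR_{n'}^2\big]\le n^aR_n^2+C\delta_i\,mn^{a-1}\Big(Z_n^2+\frac1n\Big).\tag{9}$$

First take $a=2\theta_j'\le2\theta_1$. Since $\mathbb EZ_n^2=O(1/n)$, the expectations of the last terms in (9) sum to $O(n_j^{2\theta_1-1})$. Also,

$$\mathbb E\big[n_j^aR_{n_j}^2\mathbb 1_{\Omega_j}\big]\le2j^{-2}+Cn_j^{2\theta_1-1}.$$

Apply (8) and the supermartingale maximal inequality to the process stopped at $\tau_j$. The probability that $n^{\theta_j'}|R_n|>1/2$ at some starting time $n\in[n_j,\tau_j]$ tends to zero as $j\to\infty$. Moreover, $n^{\theta_1}Z_n\to0$ almost surely. It follows that $\mathbb P(\tau_j<\infty)\to0$.

On $\{\tau_j=\infty\}$, we have $e_n\to0$ along the starting times. The displacement within a round is $O(m/n)=o(1)$. Thus $x_n\to q$ almost surely.

Next fix $j$ and take $a=3/2$. The numbers $r_n=\mathbb E[n^{3/2}R_n^2\mathbb 1_{\{\tau_j>n\}}]$ satisfy $r_{n'}\le r_n+C\delta_imn^{-1/2}$. Since $\delta_i\to0$, we get $r_n=o(\sqrt n)$. Therefore $\mathbb E[nR_n^2\mathbb 1_{\{\tau_j=\infty\}}]\to0$ along the starting times.

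This extends to all times by the third bound of Lemma 4, because $\mathbb E(Z_k-Z_n)^2=O(m/n^2)$ within a round. Letting $j\to\infty$ gives $\sqrt nR_n\to0$ in probability. ∎

For Theorem 1(a), apply Proposition 5 with

$$\alpha_j=\frac A{j+2},\qquad\beta_j=A,\qquad c_j=\frac1A,\qquad\theta_j=\frac1{j+2}.$$

For Theorem 1(b), take

$$\alpha_j=\frac1{j+2},\qquad\beta_j=j,\qquad c_j=\frac1j,\qquad\theta_j=\frac1{j(j+2)}.$$

In both cases we may take $\delta_j=1/(10j)$. ∎

### 4.2. Proof of Theorem 2

We compare two independent runs of the algorithm. Large steps force them to cross often, whereas efficiency and preservation of order limit the number of crossings. As in Tanaka's formula, we measure crossings by the growth of an expected absolute difference.

*Step 1: a monotone martingale.* Fix a large horizon $N$, and put $\ell=N^{-1/2}$ and $S_k=\ell\sum_{i\le k}\xi_i$. Let $M_N$ be $\sqrt Nf_*e_N$ clipped to $[-B_N,B_N]$. The recursion is efficient and $(S_N)$ is bounded in $L^4$. So, if $B_N\to\infty$ slowly enough,

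$$\mathbb E(M_N-S_N)^2\to0.\tag{10}$$

By the Markov property, $M_k=\mathbb E_kM_N$ has the form $V_k(x_k)$. Since order is preserved, $V_k$ is nondecreasing for all $k$ beyond a fixed index.

Let primes denote an independent copy, and put $D_k=M_k-M_k'$. Then $(|D_k|)$ is a submartingale. By (10) and the central limit theorem,

$$\mathbb E|D_N|\to2\sigma/\sqrt\pi.\tag{11}$$

*Step 2: good states.* Fix $\varepsilon\in(0,1)$, an integer $r\ge3$, and $0<\eta<\frac12\min(p,1-p)^r$. Consider the blocks $(k,k+r]$, where $k$ is a multiple of $r$ in $[\varepsilon N,N-r]$. Let $\bar\gamma_k$ be the mean gain in the block. Call $x$ *good* for the block if, when the recursion is started from $x_k=x$,

$$\mathbb E\Big|V_{k+r}(x_{k+r})-V_k(x)-\ell\sum\xi_i\Big|\le\eta^2\ell,\qquad\mathbb P\Big(\Big|x_{k+r}-x-\sum\gamma_i\xi_i\Big|>\frac\eta N\Big)\le\eta.\tag{12}$$

The sums run over the block.

The increments of $M_k-S_k$ are orthogonal. By (10) and Markov's inequality, the probabilities that $x_k$ violates the first condition sum to $o(N)$ over the blocks.

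By (5), consistency and $\|\rho_i\|_\infty=o(1/i)$, we have $\mathbb E|x_{k+r}-x_k-\sum\gamma_i\xi_i|=o(1/N)$ uniformly over the blocks. So $x_k$ violates the second condition with probability $o(1)$.

After discarding $o(N)$ blocks, we may assume that $\mathbb P(x_k\text{ is good})\to1$ uniformly. We also discard the blocks with $\bar\gamma_k<2\eta/N$.

*Step 3: a bound on the slope of $V_k$.* Let $x\le x'$ be good for a remaining block, and suppose that $d=(x'-x)/\bar\gamma_k\le r-2$. We claim that

$$0\le V_k(x')-V_k(x)\le(d+3)\ell.\tag{13}$$

Each of the $2^r$ values of $(\xi_{k+1},\dots,\xi_{k+r})$ has probability greater than $2\eta$. From a good state, each value is therefore realized by some observations for which the two differences in (12) are at most $\eta\ell$ and $\eta/N$ in absolute value.

Put $\nu=\lceil d\rceil+1\le r$. From $x$, choose $\xi_i=p$ at the $\nu$ largest gains of the block and $\xi_i=p-1$ elsewhere. From $x'$, choose $\xi_i=p-1$ throughout. The first endpoint exceeds the second by at least $(\nu-d)\bar\gamma_k-2\eta/N\ge0$. Since $V_{k+r}$ is nondecreasing, $V_k(x)+\nu\ell+2\eta\ell\ge V_k(x')$. This proves (13).

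*Step 4: counting crossings.* Let $Y=\sum_{i=1}^r(\xi_i-\xi'_i)$, which is symmetric, and define

$$\psi(d)=\mathbb E|d+Y|-|d|=2\,\mathbb E(Y-|d|)_+,\qquad\kappa(d)=\big(\psi(|d|+3)-2\eta\big)_+.$$

The function $\psi$ is nonincreasing in $|d|$ and vanishes for $|d|\ge r$. It satisfies $\psi\le\sqrt r$ and $\int\psi=\mathbb EY^2=2\sigma^2r$. Hence

$$I:=\int\kappa\ge2\sigma^2r-6\sqrt r-4\eta r.\tag{14}$$

The conditional mean of $|D_{k+r}|-|D_k|$ given the two pasts is always nonnegative. When $x_k$ and $x'_k$ are both good, (12) shows that it is at least $\ell(\psi(D_k/\ell)-2\eta)$. By (13),

$$\mathbb E|D_{k+r}|-\mathbb E|D_k|\ge\ell\,\mathbb E\Big[\kappa\Big(\frac{x_k-x_k'}{\bar\gamma_k}\Big)\mathbb 1_{\{x_k,\,x_k'\text{ good}\}}\Big].\tag{15}$$

The function $\kappa$ is even, continuous, compactly supported and convex on $[0,\infty)$. By Pólya's criterion, its Fourier transform $\hat\kappa$ is nonnegative and integrable.

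Let $\mu_k$ be the law of $\sqrt k\,e_k$ restricted to the event that $x_k$ is good, and put $s_k=\sqrt k\,\bar\gamma_k$. The expectation on the right of (15) equals

$$\frac{s_k}{2\pi}\int\hat\kappa(s_kt)\,|\hat\mu_k(t)|^2dt.$$

Along any sequence of remaining blocks with $N\to\infty$, we have $s_k\to0$, and $\mu_k$ converges weakly to $\mathcal N(0,\sigma^2/f_*^2)$. By Fatou's lemma, the last display is at least $s_k\big(If_*/(2\sigma\sqrt\pi)-o(1)\big)$, uniformly over these blocks.

Summing (15) over the remaining blocks and using (11), we get

$$If_*\limsup_{N\to\infty}\ \ell\sum_ks_k\le4\sigma^2.$$

On the other hand, since $\gamma_i=O(1/i)$,

$$r\ell\sum_ks_k\ge N^{-1/2}\sum_{i\le N}\sqrt i\,\gamma_i-C\sqrt\varepsilon-2\eta-o(1).$$

Use (14), let $\varepsilon,\eta\to0$, and then let $r\to\infty$. This gives

$$\sum_{i\le N}\sqrt i\,\gamma_i\le\Big(\frac2{f_*}+o(1)\Big)\sqrt N.$$

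Summation by parts yields $\sum_{i\le N}\gamma_i\le(1/f_*+o(1))\ln N$. ∎

### 4.3. Proof of Theorem 3

*Sufficiency.* Suppose that (b) holds. Let $\theta_j$ decrease strictly to $\theta$, with $\theta_1$ close to $\theta$. Put $\alpha_j=\alpha$, $\beta_j=\beta$ and $c_j=\max(1/\beta,\theta_j/\alpha)$. Since $\theta\le\alpha/\beta$, we have $c_j\beta\to1$. Proposition 5 gives (a).

*Necessity of $\theta<1/2$.* Suppose that $\|\rho_n\|_\infty=O(n^{-3/2})$ and that the recursion is efficient at $F$. Fix $\varepsilon\in(0,1)$ and put $N=\lfloor(1+\varepsilon)n\rfloor$. Sums below run over $n<k\le N$, and constants do not depend on $\varepsilon$.

Condition on the event $\{|e_n|\le n^{-1/2}\}$, whose probability has a positive limit. The bound following (5) and Gronwall's inequality give $\|e_k\|_{L^2}\le Cn^{-1/2}$ for $n\le k\le2n$. By (5),

$$\Big\|x_N-x_n-\sum\gamma_k\xi_k\Big\|_{L^2}\le(C\varepsilon+o(1))\,n^{-1/2}.$$

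Efficiency gives

$$x_N-x_n=\frac1{Nf_*}\sum\xi_k-\Big(1-\frac nN\Big)e_n+o_{\mathbb P}(n^{-1/2}).$$

Thus $Y_n=\sqrt n\sum\big(\gamma_k-(Nf_*)^{-1}\big)\xi_k$ satisfies $\limsup_n\mathbb P(|Y_n|>C\varepsilon)\le1/2$ for a suitable $C$.

The variable $Y_n$ is independent of the conditioning event. Its variance is bounded, and its summands are independent, centered and $O(n^{-1/2})$. The Lindeberg theorem, applied along subsequences, therefore implies

$$\limsup_{n\to\infty}\ n\sum\Big(\gamma_k-\frac1{Nf_*}\Big)^2\le C\varepsilon^2.$$

If this holds both for $f_*=\alpha$ and for $f_*=\beta$, then $\varepsilon(1+\varepsilon)^{-2}(\alpha^{-1}-\beta^{-1})^2\le C\varepsilon^2$. This is false for small $\varepsilon$.

*Necessity of $\theta\le\alpha/\beta$.* Suppose that (a) holds with $\alpha/\beta<\theta<1/2$. Choose $n_0$ such that $\alpha\gamma_k\le1/2$ for $k>n_0$. Theorem 2, applied to a distribution with $f_*=\beta$, gives

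$$\Pi_n:=\prod_{k=n_0+1}^n(1-\alpha\gamma_k)\ge n^{-\alpha/\beta-o(1)}.$$

Now let $F$ be uniform on an interval of length $1/\alpha$, and use the notation of Lemma 7(a). There is a constant $B$, independent of the location of the interval, such that the event

$$\Omega=\{|W_{n-1}|\le Bn^{-\theta}\text{ for all }n\ge1\}$$

has probability at least $1/2$. Since $\theta>\alpha/\beta$, the sum $\Lambda=\sum_{k>n_0}\alpha\gamma_kBk^{-\theta}/\Pi_k$ is finite.

The first $n_0$ steps are bounded independently of $F$. We may therefore place the interval so far to the left that $z_{n_0}\ge\Lambda+1$ on $\Omega$. As $|g_n(e)|\le\alpha|e|$, equation (16) gives, on $\Omega$ and whenever $z_{n-1}\ge0$,

$$z_n\ge(1-\alpha\gamma_n)z_{n-1}-\alpha\gamma_nBn^{-\theta}.$$

Dividing by $\Pi_n$ and using induction, we obtain $z_n\ge\Pi_n$ for all $n\ge n_0$. Hence $\sqrt n\,e_n\ge\sqrt n(\Pi_n-Bn^{-\theta})\to\infty$ on $\Omega$. This contradicts efficiency at $F$. ∎

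## Appendix

The first lemma provides the functions used in (3).

**Lemma 6.** *Let $0<\alpha<\beta$ and $\delta>0$. There are $C^\infty$ functions $u,v$ on $[0,1]\times\mathbb R$, 1-periodic in the second variable, with the following property. For $\lambda\in[\alpha,\beta]$, let $T_t$ be the flow of $\dot z=u(t,z)+\lambda v(t,z)$ from time 0, and let $G(t,w)=1/T_t'(w)$. Then $T_1$ is the identity and, for all $t$ and $w$,*

$$|T_t(w)-w|\le2,\qquad\int_0^1\Big(\frac\lambda\beta G(t,w)-1\Big)^2dt\le\delta^2,\qquad\Big|\int_0^1(G\,\partial_wG)(t,w)\,dt\Big|\le\delta^2.$$

*Proof. Step 1: a contraction by $\lambda/\beta$.* Put $s=\lambda/(4\beta)\in[s_0,1/4]$, where $s_0=\alpha/(4\beta)$. Extend $\ln(4s)$ from $[s_0,1/4]$ to a nonpositive Lipschitz function supported in $[s_0/2,1/4]$.

For small $\varepsilon>0$, mollification gives a smooth $\chi\le0$, with compact support in $(0,1/3)$, such that $|\chi(s)-\ln(4s)|\le\varepsilon$ on $[s_0,1/4]$. It satisfies $|\chi|+|\chi'|\le C_0$, where $C_0$ does not depend on $\varepsilon$.

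Let $Q(0)=0$, and let $Q'$ be smooth, even, 1-periodic and of mean one. We require $Q'$ to equal $\varepsilon$ on $[0,1/2-\varepsilon]$ and to be nondecreasing on $[0,1/2]$. Perform the following five operations in order.

1. Apply $Q$, by linear interpolation from the identity.
2. Translate by $s$.
3. Follow for unit time the field equal to $\chi(y)(y-s)$ on $[0,1]$ and extended periodically.
4. Translate by $-s$.
5. Apply $Q^{-1}$, by reversing the first operation.

Each operation is generated by a smooth periodic field that is affine in $\lambda$. A point of $[-1/2,1/2]$ stays in $[-1/2,3/4]$ throughout, so no point is displaced by more than 2.

On $[-1/2,1/2]$, the resulting map is $T=Q^{-1}\circ\Theta\circ Q$, where $\Theta$ is the time-one map of $\dot z=z\chi(s+z)$. Both $\Theta$ and $T$ move points toward 0, and $\Theta'\ge e^{-C_0}$. Hence

$$T'(w)=\Theta'(Q(w))\,\frac{Q'(w)}{Q'(T(w))}\ge e^{-C_0}.$$

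If $|w|\le1/2-\varepsilon$, the last ratio equals 1 and $|Q(w)|\le\varepsilon$. In that case $\ln T'(w)=\ln(\lambda/\beta)+O(\varepsilon)$. For small $\varepsilon$, we conclude that

$$\int_0^1\Big(\frac\lambda{\beta T'(w)}-1\Big)^2dw\le\frac{\delta^2}2\qquad\text{for all }\lambda\in[\alpha,\beta].$$

*Step 2: a loop.* Perform the five operations during $[0,\tau]$, wait during $[\tau,1-\tau]$, and reverse them during $[1-\tau,1]$. Reparametrize time so that the fields vanish near all junctions and endpoints. The flow returns to the identity for every $\lambda$.

Its reciprocal derivative $G^0$ is bounded independently of $\tau$. For small $\tau$, therefore,

$$\int_0^1\!\!\int_0^1\Big(\frac\lambda\beta G^0-1\Big)^2dt\,dw\le\frac{3\delta^2}4,\qquad\int_0^1\!\!\int_0^1G^0\,\partial_wG^0\,dt\,dw=0.$$

The equality follows from periodicity in $w$.

*Step 3: averaging over the period.* Concatenate $N$ copies of this loop, each run $N$ times faster, with the $i$th copy conjugated by the translation by $i/N$. The two integrals in the statement become Riemann sums in $w$ for the double integrals above. These sums converge uniformly in $w$ and $\lambda$, so any large $N$ will do. ∎

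The second lemma uses only the size of the correction.

**Lemma 7.** *Assume (A1)–(A3), and let $\|\rho_n\|_\infty=O(n^{-1-\theta})$ with $0<\theta<1/2$. Put $g_n(e)=F_n(q+e)-F_n(q)$.*

(a) *There are random variables $W_n$ such that $z_n=e_n+W_n$ satisfies*

$$z_n=z_{n-1}-\gamma_ng_n(z_{n-1}-W_{n-1}),\tag{16}$$

*and $\mathbb E\sup_{n\ge1}n^{2\theta}W_{n-1}^2\le C$. The constant depends on $F$ only through $L$.*

(b) *If $\gamma_n=c/n$ for all large $n$ and $\theta<c\alpha$, then $n^\theta e_n$ is bounded in probability, uniformly over $\mathcal F(\alpha,\beta,L)$.*

*Proof.* (a) We have $e_n=e_{n-1}-\gamma_ng_n(e_{n-1})+w_n$, where

$$w_n=\gamma_n(\zeta_n-\mathbb E_{n-1}\zeta_n)+\gamma_n(p-F_n(q))+\rho_n(x_{n-1},X_n).$$

The last two terms are $O(n^{-1-\theta})$. The martingale $\sum_kk^\theta\gamma_k(\zeta_k-\mathbb E_{k-1}\zeta_k)$ is bounded in $L^2$. By Doob's inequality, so is its maximal absolute value $M^*$. Summation by parts gives

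$$\Big|\sum_{k\ge n}w_k\Big|\le(2M^*+C)n^{-\theta}.$$

Take $W_n=\sum_{k>n}w_k$.

(b) Fix $B$, and work on the event that $|W_{n-1}|\le Bn^{-\theta}$ for all $n$. By (a), its probability tends to one as $B\to\infty$, uniformly in $F$.

Fix $a\in(\theta/c,\alpha)$. The function $g_n$ is nondecreasing and $L$-Lipschitz, and $g_n'(e)\ge\alpha-L(|e|+Cb_n)$. Hence there is $r>0$ such that $g_n(e)\ge a\min(e,r)$ for all $e\ge0$ and all large $n$.

For large $n$, the map $z\mapsto z-\gamma_ng_n(z-W_{n-1})$ is nondecreasing, and it lowers every $z\ge r$ by at least $\gamma_nar/2$. The initial error is bounded uniformly in $F$, and $\sum\gamma_n=\infty$. So $z_N\le r$ for all $N$ beyond a deterministic index that does not depend on $F$.

Choose such an $N$ and put $D=rN^\theta$. We take $N$ so large that

$$1-\frac{ca(1-B/D)}n\le\Big(1-\frac1n\Big)^\theta\qquad\text{for all }n>N,$$

which is possible because $ca>\theta$. If $n>N$ and $z_{n-1}\le D(n-1)^{-\theta}$, monotonicity gives

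$$z_n\le D(n-1)^{-\theta}-\frac{ca}n(D-B)(n-1)^{-\theta}\le Dn^{-\theta}.$$

By induction, $z_n\le Dn^{-\theta}$ for all $n\ge N$. The lower bound is symmetric, and $|e_n-z_n|\le Bn^{-\theta}$. ∎

## References

Agrachev, A., Baryshnikov, Y., Sarychev, A., 2016. Ensemble controllability by Lie algebraic methods. ESAIM Control Optim. Calc. Var. 22, 921–938.

Amiri, A., Thiam, B., 2014. A smoothing stochastic algorithm for quantile estimation. Statist. Probab. Lett. 93, 116–125.

Chen, L., Keilbar, G., Wu, W.B., 2025. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Fabian, V., 1968. On asymptotic normality in stochastic approximation. Ann. Math. Statist. 39, 1327–1332.

Ge, R., Kakade, S.M., Kidambi, R., Netrapalli, P., 2019. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. Adv. Neural Inf. Process. Syst. 32.

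Ghosh, J.K., 1971. A new proof of the Bahadur representation of quantiles and an application. Ann. Math. Statist. 42, 1957–1961.

Holst, U., 1987. Recursive estimation of quantiles using recursive kernel density estimators. Sequential Anal. 6, 217–237.

Li, J.-S., Khaneja, N., 2006. Control of inhomogeneous quantum ensembles. Phys. Rev. A 73, 030302.

Ma, Q., Muthukrishnan, S., Sandler, M., 2014. Frugal streaming for estimating quantiles: one (or two) memory suffices. arXiv:1407.1121.

Nevel'son, M.B., Has'minskii, R.Z., 1973. Stochastic Approximation and Recursive Estimation. Transl. Math. Monogr. 47, Amer. Math. Soc., Providence.

Polyak, B.T., Juditsky, A.B., 1992. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30, 838–855.

Reimann, P., 2002. Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361, 57–265.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

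Sacks, J., 1958. Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. 29, 373–405.

Tierney, L., 1983. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. SIAM J. Sci. Stat. Comput. 4, 706–711.

Venter, J.H., 1967. An extension of the Robbins–Monro procedure. Ann. Math. Statist. 38, 181–190.
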